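# Stochastic GeNGA: Necessary and Sufficient Conditions for Convergence with Noisy and Biased Natural Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized natural gradient ascent (GeNGA) allows a metric tensor that is singular, discontinuous, and not comparable to the Euclidean metric. Thomas (2014) proved that, with exact natural gradients, the objective either tends to infinity or converges while the natural gradient vanishes along a subsequence. He asked for an extension to noisy, biased estimates. We determine exactly when the extension holds. For noise with a moment of any order $q>1$, it holds if and only if three summability conditions are met: one on the step sizes, one on the bias, and a doubling condition on the growth of the noise. The doubling condition excludes the classical noise model of Bertsekas and Tsitsiklis. We then show that it can be dropped if the objective is bounded above, or if the gradient is Lipschitz, the metric is bounded below and the step sizes are nonincreasing. Finally, for slowly varying metrics, we show that the natural gradient vanishes along the whole sequence.

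## 1. Introduction

Natural gradient methods (Amari, 1998) measure steps with a metric tensor that depends on the current point. Thomas (2014) introduced GeNGA to handle tensors that are only positive semidefinite. His main convergence result (his Theorem 4) requires no bound on the objective, the iterates, or the eigenvalues of the metric. His Theorem 5 treats metrics that are bounded below. Both theorems need exact natural gradients. He posed the problem of extending them to noisy, biased estimates without assuming that natural and ordinary gradients are comparable.

The closest stochastic result is that of Bertsekas & Tsitsiklis (2000). It also allows an unbounded objective, but it needs this comparability and a finite variance. For bounded objectives and finite variance one can use the supermartingale theorem of Robbins & Siegmund (1971); see Karandikar & Vidyasagar (2023) for biased estimates. Other noise moments have been treated in Euclidean geometry by Dereich & Kassing (2021), and with sharp step size conditions by Jin et al. (2025) and Nguyen et al. (2026). Riemannian analyses use smooth positive definite metrics, together with conditions that confine the iterates (Bonnabel, 2013; Karimi et al., 2022) or bounds on the objective and the estimates (Flynn et al., 2026). We know of no stochastic result at the generality of Thomas's theorem.

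We make three contributions. First, we show that the expected extension is false: under the noise condition of Bertsekas and Tsitsiklis, measured in the metric, the objective can oscillate between $-\infty$ and $+\infty$. Second, in our main result, we give necessary and sufficient conditions for the extension of Thomas's Theorem 4. We do the same for his Theorem 5 with nonincreasing steps and bounded bias. Third, we strengthen the conclusion to a summability statement, and to a full limit for slowly varying metrics.

Section 2 states the three conditions and shows that each is necessary. Section 3 reduces convergence to the finiteness of one series, and Section 4 proves sufficiency. Section 5 considers policy gradient estimates, Section 6 gives examples, and Section 7 concludes.

## 2. Divergence of Stochastic Natural Gradient Ascent

We maximize a continuously differentiable $f:\mathbb R^n\to\mathbb R$. Each $G(x)$ is symmetric positive semidefinite, and its range contains $\nabla f(x)$. We write $\|z\|_A=\sqrt{z^\top Az}$, and $A^+$ for the pseudoinverse. *Stochastic GeNGA* is the recursion
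$$x_{i+1}=x_i+\alpha_i(w_i+b_i+\xi_i),\qquad G_iw_i=\nabla f(x_i),\qquad G_i:=G(x_i).$$
Here $w_i$ is any generalized natural gradient, $b_i$ is bias, and $\xi_i$ is noise. Put
$$f_i:=f(x_i),\qquad g_i:=\|w_i\|_{G_i}=\|\nabla f(x_i)\|_{G_i^+}.$$
Then $\nabla f(x_i)^\top w_i=g_i^2$, and $|\nabla f(x_i)^\top z|\le g_i\|z\|_{G_i}$ for all $z$.

For a filtration $(\mathcal F_i)$, the quantities $x_i,G_i,w_i,b_i$ are $\mathcal F_i$-measurable and $\xi_i$ is $\mathcal F_{i+1}$-measurable. We write $\mathbb E_i$ for expectation given $\mathcal F_i$. Throughout, the step sizes are deterministic and positive, with $\alpha_i\to0$ and $\sum_i\alpha_i=\infty$.

The first two assumptions are the geometric hypotheses of Thomas's Theorems 4 and 5, respectively.

**Assumption 1 (Riemann-Lipschitz).** There is a constant $L_G$ such that, for all $x,z$,
$$\|\nabla f(x+z)-\nabla f(x)\|_{G(x)^+}\le L_G\|z\|_{G(x)}.$$
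In addition, either $\nabla f(z)\in\operatorname{range}G(x)$ for all $x,z$, or $x_{i+1}-x_i\in\operatorname{range}G_i$ for all $i$. •

**Assumption 2.** $\nabla f$ is Lipschitz, and there is a $\lambda>0$ with $G(x)\succeq\lambda I$ for all $x$. •

Assumption 2 implies Assumption 1. We measure the errors in the metric.

**Assumption 3.** There are $q>1$, $\kappa\in[0,1)$, numbers $\beta_i\ge0$, and a nonincreasing $h:[0,\infty)\to(0,\infty)$ such that
$$\|b_i\|_{G_i}\le\kappa g_i+\beta_i,\qquad \mathbb E_i\xi_i=0,\qquad \mathbb E_i\|\xi_i\|_{G_i}^q\le\max(1,g_i)^q\,h(g_i^2).\quad\bullet$$

With $q=2$, bounded variance corresponds to $h(t)=\sigma^2/\max(1,t)$. The model of Bertsekas and Tsitsiklis corresponds to constant $h$.

The conclusion of Thomas's theorem is:

> **(P)** Either $f_i\to\infty$, or $f_i$ has a finite limit and $\liminf_i g_i=0$.

Let $p:=\min(q,2)$. Our three conditions are:

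- **(C1)** $\sum_i\alpha_i^p<\infty$.
- **(C2)** $\sum_i\alpha_i\beta_i^2<\infty$.
- **(C3)** $\sum_k h(2^k/\alpha_{i_k})<\infty$ for every sequence of indices $i_1<i_2<\cdots$.

We call (C3) the *doubling condition*. A metric can arrange for step $i_k$ to raise $f$ by about $2^k$ in expectation. The $k$th term is then, up to a constant, the largest probability with which the noise can undo that gain.

**Theorem 1.** Fix $q$, $h$, $(\alpha_i)$ and $(\beta_i)$. If one of (C1)–(C3) fails, then there is an instance satisfying Assumptions 1 and 3, with $\kappa=0$, for which (P) almost surely fails. If (C1) fails, or if (C2) fails and $(\beta_i)$ is bounded, the instance can also satisfy Assumption 2 and have $\sup f<\infty$.

*Proof.* The metric is the identity wherever we do not specify it, and errors that we do not specify are zero.

*Failure of (C3).* Suppose that $\sum_kh(2^k/a_k)=\infty$, where $a_k=\alpha_{i_k}$. Let $\Phi_1=1/2$. Independently for $k\ge1$, let $\Phi_{k+1}=-2^{k-1}$ with probability
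$$\rho_k:=\min\Big\{\frac18,\ \frac{h(2^k/a_k)}{2\cdot16^q}\Big\},$$
and let $\Phi_{k+1}=2^{k-1}$ otherwise. Since $\sum_k\rho_k=\infty$, the second Borel–Cantelli lemma gives $\liminf\Phi_k=-\infty$ and $\limsup\Phi_k=\infty$ almost surely.

For both signs of $\Phi_k$ we have $\mathbb E\Phi_{k+1}-\Phi_k\in[2^{k-3},2^k]$. Also, for every $\Delta\in[2^{k-4},2^k]$,
$$\mathbb E|\Phi_{k+1}-\mathbb E\Phi_{k+1}|^q\le2\rho_k2^{kq}\le\Delta^q\,h(\Delta/a_k).\tag{1}$$

On $\mathbb R^2$, take $f(u,t)=u$ and $G(u,t)=\operatorname{diag}(\Gamma(u,t),0)$, where $\Gamma>0$ equals one unless specified below. Assumption 1 holds with $L_G=0$. Start at $(\Phi_1,1)$. The second coordinate of $w_i$ is unconstrained, and we set it to $1/\alpha_i$, so that $x_i=(u_i,i)$.

For $i\notin\{i_k\}$, let $\Gamma(u,i)=2^{i+3}\alpha_i$. Together these steps raise $u$ by at most $1/8$. At step $i_k$ we will have $u_{i_k}\in[\Phi_k,\Phi_k+1/8]$, so
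$$\Delta:=\mathbb E\Phi_{k+1}-u_{i_k}\in[2^{k-4},2^k].$$
Set
$$\Gamma(u_{i_k},i_k)=a_k/\Delta,\qquad \xi_{i_k}=\big((\Phi_{k+1}-\mathbb E\Phi_{k+1})/a_k,\ 0\big).$$
Then $u_{i_k+1}=\Phi_{k+1}$, $g_{i_k}^2=\Delta/a_k$, and $\|\xi_{i_k}\|_{G_{i_k}}=g_{i_k}|\Phi_{k+1}-\mathbb E\Phi_{k+1}|/\Delta$. Assumption 3 follows from (1), and $f_i$ oscillates between $-\infty$ and $\infty$.

*Failure of (C2).* On $\mathbb R$, take $f(x)=x$, $G(x_i)=g_i^{-2}$ and $b_i=-\beta_ig_i$. Then $\|b_i\|_{G_i}=\beta_i$ and
$$x_{i+1}=x_i-\alpha_ig_i(\beta_i-g_i).$$
Choose $g_i\in[\beta_i/4,\beta_i/2]$ if $\beta_i>0$, and $g_i\in(0,2^{-i}]$ otherwise. At each step infinitely many values of $x_{i+1}$ are available, so we can keep the iterates distinct, and $G$ is well defined. We get $x_i\to-\infty$.

If $(\beta_i)$ is bounded, then $G$ is bounded away from zero. We may then smoothly flatten $f$ to the right of all the iterates, making it bounded above.

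*Failure of (C1).* First suppose that $\sum_i\alpha_i^2=\infty$, and take $f(x)=-\|x\|_2^2/2$ on $\mathbb R^2$. Choose $\sigma>0$ with $\sigma^q\le h(1)$, and with $\sigma\alpha_i\le1$ and $\sigma^2\alpha_i\le1$ for all $i$. Define radii $s_i$ and numbers $\epsilon_i\in(0,1)$ by
$$s_1=1,\qquad s_{i+1}^2=s_i^2+\tfrac12\sigma^2\alpha_i^2,\qquad s_i^2(1-\epsilon_i)^2=s_i^2-\tfrac12\sigma^2\alpha_i^2.$$
Then $s_i^2\epsilon_i\le\sigma^2\alpha_i^2/2$, so $\alpha_i/\epsilon_i\ge s_i^2\ge1$.

On the circle of radius $s_i$, give $G$ radial eigenvalue $\alpha_i/\epsilon_i$ and tangential eigenvalue one. Start on the unit circle, and let $\xi_i$ be tangential, with length $\sigma$ and a fair random sign. By induction, $\|x_i\|_2=s_i$ and $g_i^2=s_i^2\epsilon_i/\alpha_i\le1$. Assumptions 2 and 3 hold, and $f_i\to-\infty$.

The remaining case is $q<2$ and $\sum_i\alpha_i^q=\infty$. Here we use rare large shocks, as do Jin et al. (2025) and Nguyen et al. (2026). Take $f(x)=\cos x$ and $G=1$. Independently for each $i$, let $\xi_i=\pm\pi/\alpha_i$, with a fair sign, with probability $\min\{1,h(1)(\alpha_i/\pi)^q\}$, and let $\xi_i=0$ otherwise. Almost surely there are infinitely many shocks, and along them $f_{i+1}=-f_i+o(1)$. If $f_i$ converges, its limit is therefore zero, and then $g_i=|\sin x_i|\to1$. □

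When (C3) fails with $i_k=k$, as it does for constant $h$, the value $|u_i|$ determines $i$. The second coordinate is then unnecessary. By interpolation, the counterexample is ordinary natural gradient ascent on $f(x)=x$, with unbiased noise and a smooth positive metric.

## 3. Self-Normalized Ascent

For our positive results, Assumption 1 can be weakened to a one-sided inequality of the kind used by Boumal et al. (2019).

**Assumption 4.** There is an $L>0$ such that, for every $i$,
$$f(x_i+z)\ge f_i+\nabla f(x_i)^\top z-L\|z\|_{G_i}^2$$
for $z=x_{i+1}-x_i$ and for $z=G_i^+\nabla f(x_i)/(2L)$. •

To see that Assumption 1 implies this, write the remainder as $\int_0^1z^\top(\nabla f(x_i+tz)-\nabla f(x_i))\,dt$. Then use $|z^\top v|\le\|z\|_{G_i}\|v\|_{G_i^+}$, which holds whenever $z$ or $v$ lies in the range of $G_i$.

We use Kronecker's lemma and three standard facts (Hall & Heyde, 1980, Chapter 2). In each, $Y_i$ is $\mathcal F_{i+1}$-measurable.

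- **(F1)** If $\mathbb E_iY_i=0$ and $1\le p\le2$, then $\sum_iY_i$ converges almost surely on $\{\sum_i\mathbb E_i|Y_i|^p<\infty\}$ (Chow's theorem). We apply this to vectors coordinatewise.
- **(F2)** If $Y_i\ge0$, then $\sum_iY_i<\infty$ almost surely on $\{\sum_i\mathbb E_iY_i<\infty\}$.
- **(F3)** For martingale differences and $q>1$, $\mathbb E\sup_m|\sum_{i\le m}Y_i|^q\le C_q\,\mathbb E(\sum_iY_i^2)^{q/2}$ (the inequalities of Burkholder and Doob).

Below, $C$ denotes a deterministic constant and $K$ an almost surely finite random constant. Both may change from line to line. Put
$$X_i:=\alpha_i\nabla f(x_i)^\top\xi_i,\qquad N_i:=\alpha_i\|\xi_i\|_{G_i},\qquad \bar g_i:=\max(1,g_i).$$
Assumption 3 gives $\|w_i+b_i\|_{G_i}\le2g_i+\beta_i$ and
$$\nabla f(x_i)^\top(w_i+b_i)\ge\frac{1-\kappa}2g_i^2-\frac{\beta_i^2}{2(1-\kappa)}.$$
Let $c=(1-\kappa)/4$. Since $\alpha_i\to0$, Assumption 4 shows that, for all large $i$,
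$$f_{i+1}-f_i\ge c\,\alpha_ig_i^2-C\alpha_i\beta_i^2+X_i-3LN_i^2.\tag{2}$$
Since $|X_i|\le g_iN_i$, we also have
$$\mathbb E_iN_i^p\le C(\alpha_i\bar g_i)^p,\qquad \mathbb E_i|X_i|^p\le C(\alpha_i\bar g_i^2)^p.\tag{3}$$

Nothing relates $g_{i+1}$ to $g_i$, so we cannot use time windows on which the gradient is nearly constant. We instead compare the noise with the total predicted progress. Define
$$S_i:=1+\sum_{j\le i}\alpha_jg_j^2,\qquad y_i:=\frac{\alpha_ig_i^2}{S_i}\in[0,1),\qquad T:=\sum_ih(g_i^2)\,y_i^r,$$
where $r:=\min(q,1+q/2)$. Note that $r\ge p>1$. The next proof applies the dyadic blocking of classical strong laws to the random clock $S_i$.

**Lemma 1.** Suppose that Assumptions 3 and 4, (C1) and (C2) hold. Almost surely on $\{T<\infty\}$, either $f_i\to\infty$, or $f_i$ has a finite limit and $S_\infty<\infty$.

*Proof.* Both bounds in (3) are at most $C\alpha_i^p+C(\alpha_ig_i^2)^p$, which is summable on $\{S_\infty<\infty\}$. On that event, (F1) and (F2) show that $\sum X_i$ converges and $\sum N_i^p<\infty$, whence $\sum N_i^2<\infty$. By (2), $f_i$ is the sum of a convergent sequence and an eventually nondecreasing one. This proves the claim on $\{S_\infty<\infty\}$.

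On $\{S_\infty=\infty,\ T<\infty\}$, it suffices by (2) to prove
$$\Big|\sum_{i\le m}X_i\Big|+\sum_{i\le m}N_i^2=o(S_m).\tag{4}$$
The subseries over indices with $g_i<1$ converge almost surely, by (3), (C1), (F1) and (F2). For the other indices, fix an integer $M$ and, for $k\ge1$, let
$$I_k:=\Big\{i:\ g_i\ge1,\quad 2^{k-1}\le S_i<2^k,\quad \sum_{j\le i}h(g_j^2)y_j^r\le M\Big\}.$$
The event $\{i\in I_k\}$ belongs to $\mathcal F_i$, and $\sum_{i\in I_k}y_i\le2$. For any $Z_i\ge0$,
$$\Big(\sum_{i\in I_k}Z_i\Big)^{q/2}\le C\sum_{i\in I_k}y_i^{r-q}Z_i^{q/2}.\tag{5}$$
For $q\le2$ this is subadditivity, since $r=q$. For $q>2$ it is Hölder's inequality, since $r-q=1-q/2$.

Define
$$U_k:=2^{-k}\sup_m\Big|\sum_{i\in I_k,\,i\le m}X_i\Big|,\qquad V_k:=2^{-k}\sum_{i\in I_k}N_i^2.$$
For $i\in I_k$, Assumption 3 gives
$$\mathbb E_i|2^{-k}X_i|^q\le h(g_i^2)y_i^q,\qquad \mathbb E_i(2^{-k}N_i^2)^{q/2}\le h(g_i^2)(\alpha_iy_i)^{q/2}.$$
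By (F3) and (5),
$$\mathbb EU_k^q\le C\,\mathbb E\sum_{i\in I_k}h(g_i^2)y_i^r.$$
By (5) and $r>q/2$,
$$\mathbb EV_k^{q/2}\le C\,\mathbb E\sum_{i\in I_k}h(g_i^2)\,y_i^{r-q/2}\alpha_i^{q/2}\le C\,\mathbb E\sum_{i\in I_k}h(g_i^2)(y_i^r+\alpha_i^r).$$
The sets $I_k$ are disjoint, so
$$\sum_k\mathbb E\big(U_k^q+V_k^{q/2}\big)\le C\Big(M+h(0)\sum_i\alpha_i^r\Big)<\infty.$$
Hence $U_k+V_k\to0$ almost surely.

On $\{T\le M\}$, the sets $I_k$ cover all indices with $g_i\ge1$. If $2^{k-1}\le S_m<2^k$, these indices contribute at most $\sum_{j\le k}2^j(U_j+V_j)=o(2^k)$ to the left side of (4). Taking the union over $M$ completes the proof. □

## 4. Convergence

We now give three ways to ensure that $T<\infty$. Let $\bar\alpha_i:=\sup_{j\ge i}\alpha_j$.

**Theorem 2.** Suppose that Assumptions 3 and 4, (C1) and (C2) hold, together with any one of the following:

1. Condition (C3).
2. Assumption 2 and $\sum_i\alpha_i\bar\alpha_i^{\,p-1}<\infty$. For nonincreasing steps this sum is the one in (C1).
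3. $\sup f<\infty$.

Then, almost surely, either $f_i\to\infty$, or $f_i$ has a finite limit and $\sum_i\alpha_ig_i^2<\infty$. In particular, (P) holds.

*Proof.* By Lemma 1 it is enough to prove $T<\infty$ almost surely.

*Case 1.* The indices with $y_i\le S_i^{-1/2}$ contribute at most
$$h(0)\sum_i\frac{S_i-S_{i-1}}{S_i^{(r+1)/2}}\le h(0)\int_1^\infty s^{-(r+1)/2}\,ds<\infty.$$
Every other index has $\alpha_ig_i^2>S_i^{1/2}\ge1$. Group these indices by the integer $k\ge0$ for which $4^k\le S_i<4^{k+1}$. Each group is finite and has $\sum y_i\le4$, and its members satisfy $g_i^2\ge2^k/\alpha_i$.

Let $k_1<k_2<\cdots$ list the nonempty groups with $k\ge1$, and let $i_j$ be an index with the largest step size in group $k_j$. The $i_j$ increase, and $k_j\ge j$. The groups therefore contribute at most
$$4h(0)+4\sum_jh(2^j/\alpha_{i_j}),$$
which is finite by (C3).

*Case 2.* We prove $\sum_iy_i^p<\infty$, which suffices because $r\ge p$ and $h$ is bounded. The idea is that a large gradient can only be reached by travelling, and travelling increases $S_i$.

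Let $R_i:=1+\max_{j\le i}\|x_j\|_2$. Assumption 2 gives $\bar g_i\le CR_i$ and $\|z\|_2\le C\|z\|_{G_i}$. If $R_i$ stays bounded, then $y_i\le K\alpha_i$ and we are done. So suppose that $R_i\to\infty$.

By (3) and (F1), $\sum_i\alpha_i\xi_i/R_i$ converges almost surely. Kronecker's lemma then gives $\|\sum_{i\le k}\alpha_i\xi_i\|_2\le K+R_k/2$ for all $k$. Put
$$\gamma_i:=\sqrt{g_i^2+\beta_i^2},\qquad P_k:=1+\sum_{i<k}\alpha_i\gamma_i.$$
Summing the recursion up to each $j\le k$ gives $R_k\le KP_k+R_k/2$. Therefore
$$g_k\le KP_k.\tag{6}$$

The rest of this case is deterministic. Define
$$S'_k:=1+\sum_{i\le k}\alpha_i\gamma_i^2,\qquad \eta_k:=\frac{\alpha_k\gamma_k^2}{S_k'},\qquad u_k:=\frac{P_k}{\sqrt{S'_{k-1}}}.$$
By (C2), $S_k\le S_k'\le KS_k$. Together with (6), this gives
$$y_k\le K\eta_k\qquad\text{and}\qquad y_k\le K\alpha_ku_k^2.\tag{7}$$
The definitions give $u_{k+1}=u_k\sqrt{1-\eta_k}+\sqrt{\alpha_k\eta_k}$. Squaring, and using $2u_k\sqrt{\alpha_k\eta_k}\le\eta_ku_k^2/2+2\alpha_k$, we get
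$$u_{k+1}^2\le u_k^2-\tfrac12\eta_ku_k^2+3\alpha_k.$$
Let $W_k:=1+u_k^2\ge1$. By concavity of $t\mapsto t^{p-1}$,
$$W_{k+1}^{p-1}\le W_k^{p-1}-\tfrac{p-1}2\,\eta_ku_k^2W_k^{p-2}+3\alpha_k.$$
Multiply by the nonincreasing weights $\bar\alpha_k^{\,p-1}$ and sum, to obtain
$$\sum_k\bar\alpha_k^{\,p-1}\eta_ku_k^2W_k^{p-2}<\infty.\tag{8}$$

If $u_k\le1$, then (7) gives $y_k^p\le K\alpha_k^p$. If $u_k>1$, then $W_k\le2u_k^2$, and (7) gives
$$y_k^p\le K\eta_k(\alpha_ku_k^2)^{p-1}\le K\bar\alpha_k^{\,p-1}\eta_ku_k^2W_k^{p-2}.$$
These bounds are summable by (C1) and (8).

*Case 3.* Let $f^*=\sup f$. The second choice of $z$ in Assumption 4 gives $g_i^2\le4L(f^*-f_i)$. Now put $R_i:=1+\max_{j\le i}(f^*-f_j)$, so that $\bar g_i^2\le CR_i$. By (3), (F1) and (F2), the series $\sum X_i/R_i$ and $\sum(N_i^2/R_i)^{p/2}$ converge almost surely. Hence so does $\sum N_i^2/R_i$.

If $R_i\to\infty$, then Kronecker's lemma and (2) give $f^*-f_{k+1}\le K+R_k/2$ for all $k$. This forces $R_k$ to be bounded, a contradiction. So $g_i$ is bounded, $y_i\le K\alpha_i$, and $T<\infty$. □

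Case 3 with $q\ge2$ also follows from the theorem of Robbins & Siegmund (1971), and we do not claim it as new. Taking $b_i=\xi_i=0$ in Case 1 recovers Thomas's Theorem 4. Under Assumption 2 we have $\|w_i\|_2^2\le g_i^2/\lambda$, so the conclusion also holds for the Euclidean length of the natural gradient, as in his Theorem 5. The proofs use (C2) only path by path, so the $\beta_i$ may be random if (C2) holds almost surely.

Theorems 1 and 2 together give our main result.

**Theorem 3.** Fix $q$, $h$, $(\alpha_i)$ and $(\beta_i)$.

1. Property (P) holds almost surely for every instance satisfying Assumptions 1 and 3 if and only if (C1), (C2) and (C3) hold.
2. Suppose that $(\alpha_i)$ is nonincreasing and $(\beta_i)$ is bounded. Then (P) holds almost surely for every instance satisfying Assumptions 2 and 3 if and only if (C1) and (C2) hold.

*Proof.* Necessity is Theorem 1. Since Assumption 2 implies Assumption 1, which implies Assumption 4, sufficiency follows from Cases 1 and 2 of Theorem 2. □

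For ordinary schedules, the doubling condition reduces to the integral test
$$\int_1^\infty\frac{h(t)}t\,dt<\infty.\tag{9}$$

**Lemma 2.** Condition (9) implies (C3). The converse holds if $\alpha_i\ge A^{-i}$ for some $A>1$ and all large $i$. For nonincreasing steps, (C3) is equivalent to $\sum_kh(2^k/\alpha_k)<\infty$.

*Proof.* By monotonicity of $h$, for any $a>0$ and $B>1$, (9) is equivalent to $\sum_kh(aB^k)<\infty$. The first claim follows from $h(2^k/\alpha_{i_k})\le h(2^k/\bar\alpha_1)$. The second follows from $h(2^k/\alpha_k)\ge h((2A)^k)$ for large $k$. The third follows from $\alpha_{i_k}\le\alpha_k$. □

The $\liminf$ in (P) cannot be replaced by a limit without restricting the metric (Section 6.3). It is enough for the metric to be slowly varying in the sense of Hörmander (1979). This still permits singular, discontinuous and unbounded metrics.

**Assumption 5.** There are $\delta>0$ and $\Lambda\ge1$ such that $\|z\|_{G(x)}\le\delta$ implies $\Lambda^{-2}G(x)\preceq G(x+z)\preceq\Lambda^2G(x)$. •

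**Theorem 4.** Suppose that Assumptions 1 and 5 hold in addition to the hypotheses of Theorem 2. Then, almost surely, either $f_i\to\infty$, or $f_i$ has a finite limit and $g_i\to0$.

*Proof.* By Theorem 2 we may work on $\{S_\infty<\infty\}$. Let $\tau_1=1$, and let $\tau_{j+1}$ be the first $i>\tau_j$ with $\|x_i-x_{\tau_j}\|_{G_{\tau_j}}>\delta$, or $\infty$ if there is none. For $\tau_j\le i<\tau_{j+1}$, put $A_i:=G_{\tau_j}^{1/2}$. This matrix is $\mathcal F_i$-measurable, and $\|A_iz\|_2\le\Lambda\|z\|_{G_i}$. Define
$$Y_k:=\sum_{i<k}A_i(x_{i+1}-x_i).$$
For $i,i'\in[\tau_j,\tau_{j+1}]$ we have $\|Y_i-Y_{i'}\|_2=\|x_i-x_{i'}\|_{G_{\tau_j}}$.

Let $B_k$ be the shortest interval of indices that starts at $k$ and has $\sum_{i\in B_k}\alpha_i\ge1$. By (3) and (F1), $\sum_i\alpha_iA_i\xi_i$ converges. By Cauchy–Schwarz, $\sum_{i\in B_k}\alpha_i(2g_i+\beta_i)\to0$. Hence
$$\omega_k:=\max_{i,i'\in B_k}\|Y_i-Y_{i'}\|_2\to0.$$

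Take $k$ so large that $2\Lambda\omega_k\le\delta$, and let $\tau_j\le k<\tau_{j+1}$. For $i\in B_k$ with $i\le\tau_{j+1}$, Assumption 5 gives $\|x_i-x_k\|_{G_k}\le\Lambda\omega_k$. If $\tau_{j+1}\in B_k$, it follows that $G_k\preceq\Lambda^2G_{\tau_{j+1}}$. In that case $\tau_{j+2}\notin B_k$, since otherwise $\omega_k>\delta$. Thus, for every $i\in B_k$,
$$\|x_i-x_k\|_{G_k}\le2\Lambda\omega_k\le\delta.$$

For these $i$, the matrices $G_i$ and $G_k$ have the same range, and $G_k^+\preceq\Lambda^2G_i^+$. Assumption 1 now gives
$$g_k\le\|\nabla f(x_i)\|_{G_k^+}+2L_G\Lambda\omega_k\le\Lambda g_i+2L_G\Lambda\omega_k.$$
Finally, $\min_{i\in B_k}g_i^2\le\sum_{i\ge k}\alpha_ig_i^2\to0$. □

## 5. Stochastic Natural Policy Gradient Methods

For the Fisher metric, Assumption 3 can be checked without eigenvalue bounds. Let $J$ be a policy objective that is bounded above. Let $\nu_\theta$ be its state-action distribution and let $\psi_\theta=\nabla_\theta\log\pi_\theta$. With a suitable normalization of $J$ (Sutton et al., 2000; Kakade, 2002),
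$$\nabla J(\theta)=\mathbb E_{\nu_\theta}[\psi_\theta Q_\theta],\qquad G(\theta)=\mathbb E_{\nu_\theta}[\psi_\theta\psi_\theta^\top].$$
At step $i$, draw $(s,a)\sim\nu_{\theta_i}$, obtain an estimate $\hat Q_i$ of $Q_{\theta_i}(s,a)$, and set
$$\theta_{i+1}=\theta_i+\alpha_iG_i^+\psi_{\theta_i}(s,a)\hat Q_i.$$
Let $e_i(s,a):=\mathbb E[\hat Q_i\mid\mathcal F_i,s,a]-Q_{\theta_i}(s,a)$ be the error of the critic.

**Corollary 1.** Suppose that Assumption 4 holds for $J$. Suppose also that, for some $q\in(1,2]$ and constant $B$, almost surely,
$$\mathbb E[|\hat Q_i|^q\mid\mathcal F_i,s,a]\le B^q,\qquad\sum_i\alpha_i^q<\infty,\qquad\sum_i\alpha_i\,\mathbb E_{\nu_{\theta_i}}[e_i^2]<\infty.$$
Then $J(\theta_i)$ converges and $\sum_i\alpha_ig_i^2<\infty$ almost surely.

*Proof.* Write $\psi$ and $\nu$ for $\psi_{\theta_i}$ and $\nu_{\theta_i}$. The bias is $b_i=G_i^+\mathbb E_\nu[\psi e_i]$, so
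$$\|b_i\|_{G_i}^2=\mathbb E_\nu[(b_i^\top\psi)e_i]\le\|b_i\|_{G_i}\,(\mathbb E_\nu e_i^2)^{1/2}.$$
Thus we may take $\beta_i^2=\mathbb E_\nu e_i^2$. By Jensen's inequality,
$$\mathbb E_i\|G_i^+\psi\hat Q_i\|_{G_i}^q\le B^q\big(\mathbb E_\nu[\psi^\top G_i^+\psi]\big)^{q/2}=B^q(\operatorname{rank}G_i)^{q/2}.$$
Centering costs at most a factor $2^q$, so Assumption 3 holds with constant $h$. Apply Case 3 of Theorem 2. □

The return estimates may therefore have infinite variance. As in Thomas's theorem, smoothness in the metric is a separate hypothesis and must be checked for the policy class in question.

## 6. Examples

### 6.1. Exact Thresholds

Let $\alpha_i=i^{-a}$ with $0<a\le1$, and let $\beta_i=i^{-b}$. For some $s\ge0$, suppose that
$$\big(\mathbb E_i\|\xi_i\|_{G_i}^q\big)^{1/q}\le\frac{\max(1,g_i)}{\log^s(e+g_i^2)}.$$
By Theorem 3 and Lemma 2, Assumption 1 guarantees (P) exactly when
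$$a\min(q,2)>1,\qquad a+2b>1,\qquad sq>1.$$
Higher moments thus permit more noise growth, but they never permit $a\le1/2$. Euclidean results that do permit such steps (Mertikopoulos et al., 2020) have no counterpart at this generality.

### 6.2. Convergence When the Integral Test Fails

Condition (C3) cannot be replaced by (9) in Theorem 3. Define
$$\ell_1=1,\qquad n_j=2^{\ell_j},\qquad\ell_{j+1}=\ell_j+2^jn_j,\qquad m_j=n_1+\dots+n_j,\qquad m_0=0.$$
Let $\alpha_i=1/n_j$ for $m_{j-1}<i\le m_j$. This schedule is nonincreasing, has infinite sum, and satisfies (C1).

Set $h(2^u)=2^{-j}/n_j$ for $m_{j-1}+\ell_j<u\le m_j+\ell_{j+1}$, and $h=1$ on $[0,2]$. Each of these intervals contributes at least one to $\int h(2^u)\,du$, so (9) fails. However, $\sum_kh(2^k/\alpha_k)=\sum_j2^{-j}$, so (C3) holds by Lemma 2.

### 6.3. Optimality of the Conclusion of Theorem 2

Let $(g_i)$ be any positive sequence with $\sum_i\alpha_ig_i^2<\infty$. Take $f(x)=x$, $x_{i+1}=x_i+\alpha_ig_i^2$, and $G(x_i)=g_i^{-2}$, with $G=1$ elsewhere. This is exact natural gradient ascent, Assumption 1 holds, and $f_i$ converges.

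So every positive sequence allowed by Theorem 2 occurs. This includes bounded sequences with $\limsup g_i=1$, for which Assumption 2 also holds.

### 6.4. Divergence with a Metric That Is Bounded Below

The monotonicity of the steps in the second part of Theorem 3 cannot be dropped.

**Theorem 5.** Let $f(u,v,t)=uv+t$ and fix $q>1$. There is a schedule satisfying (C1) with the following property. For every $h$ that violates (9), there are a metric $G\succeq I$ and unbiased noise satisfying Assumption 3 such that, almost surely, $\liminf f_i=-\infty$ and $\limsup f_i=\infty$.

*Proof.* Suppose that $\nabla f(x)^\top w>\|w\|_2^2$, and put $d=\nabla f(x)-w$. The symmetric rank-one formula
$$G(x)=I+\frac{dd^\top}{d^\top w}\tag{10}$$
gives $G(x)\succeq I$ and $G(x)w=\nabla f(x)$. So any such $w$ can be made the natural gradient at $x$.

Let $a_k=2^{-k}$. Then $\sum_kh(2^k/a_k)=\infty$, and we may use the variables $\Phi_k$ from the proof of Theorem 1. Define curves
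$$c_\Phi(s)=(\Phi/s,\ s,\ -1/s),\qquad\text{so that}\qquad f(c_\Phi(s))=\Phi-1/s.$$
Stage $k$ starts at $c_{\Phi_k}(2^k)$ and has two parts.

First, move without noise to $c_{\Phi_k}(2^{k+1})$, in $m$ steps that are equally spaced in $s$. The derivative of $f$ along the curve is $s^{-2}>0$. By compactness, there are $A_k,B_k>0$ such that, for all large $m$ and both signs of $\Phi_k$, each displacement $z$ from a point $x$ satisfies
$$\nabla f(x)^\top z\ge A_k/m,\qquad\|z\|_2^2\le B_k/m^2.$$
Use the step size $t_k/m$, where $t_k=1+B_k/A_k$. Then $w=mz/t_k$ satisfies $\nabla f(x)^\top w\ge A_k/t_k>B_k/t_k^2\ge\|w\|_2^2$, so (10) applies. Take $m$ so large that $m(t_k/m)^p\le2^{-k}$.

Second, take one step of size $a_k$ to $c_{\Phi_{k+1}}(2^{k+1})$. With $\Delta=\mathbb E\Phi_{k+1}-\Phi_k$, the mean direction is
$$w=\big(\Delta/(2^{k+1}a_k),\ 0,\ 0\big).$$
Since $0<\Delta/a_k\le4^k$, we have $\nabla f^\top w=\Delta/a_k>\|w\|_2^2$. So (10) applies, and $g^2=\Delta/a_k$. The noise equals $w\,(\Phi_{k+1}-\mathbb E\Phi_{k+1})/\Delta$, and it satisfies Assumption 3 by (1).

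At any point that can be visited, $uv$ determines the stage and the sign of $\Phi_k$, and $v$ determines the position within the stage. Thus $G$ is well defined, and we set it to $I$ elsewhere. The schedule does not depend on $h$. Each stage adds at least one to $\sum\alpha_i$ and at most $2^{1-k}$ to $\sum\alpha_i^p$. Stage $k$ starts with $f=\Phi_k-2^{-k}$, which proves the claim. □

Consequently, for unbiased noise under either Assumption 1 or Assumption 2, property (P) is guaranteed for *all* schedules satisfying (C1) if and only if (9) holds.

## 7. Conclusion and Future Work

The main convergence theorem for GeNGA survives noise and bias exactly when (C1), (C2) and (C3) hold. If the gradient is Lipschitz and the metric is bounded below, nonincreasing steps make (C3) unnecessary, while arbitrary steps do not. Slow variation of the metric turns the subsequential conclusion into a full limit.

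Under Assumption 2 we have not characterized the individual nonmonotone schedules that guarantee convergence. We have also assumed martingale difference noise. Estimates computed along a single trajectory of a Markov decision process would need a further argument.
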